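# Short Proofs of Corrected Bias and Variance Bounds for Simulation Based Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation is a convenient way to remove the bias of an estimator that is easy to compute. The main theorem of Guerrier, Dupuis-Lozeron, Ma and Victoria-Feser (2019) concerns an initial estimator whose variance is of order $n^{-\alpha}$ and whose bias has a quadratic expansion in $\theta/n$. It asserts that indirect inference with any number $H$ of simulated samples has bias $O(n^{-\min(3,\alpha+2)})$, and it gives an expansion of the variance. We show that, under the usual convention of fixed seeds, both assertions are false as stated. We then give short proofs of corrected versions, assuming as the original does that the estimating equation can be solved. The published conclusion holds for every $H$ if the simulation noise does not depend on the parameter, and for $H$ large enough in terms of $n$ under a continuity and integrability condition. Under a fourth moment Lipschitz condition on the noise, it holds with additional remainders $n^{-\alpha}/H$ in the bias and $n^{-3\alpha/2}/H$ in the variance, neither of which can be omitted. Finally, if the iterative bootstrap draws new seeds at each step and stays in the parameter space, three steps attain the published bias order for every $H$ under the original assumptions.

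**Keywords:** *Indirect inference; Iterative bootstrap; Finite sample bias; Common random numbers.*

## 1 Introduction

In many parametric models it is easy to simulate data and hard to compute an estimator with small bias. One can then start from a convenient estimator and look for the parameter value at which its average over $H$ simulated samples matches its observed value. This is a form of indirect inference (Gouriéroux et al., 1993), and the iterative bootstrap of Kuk (1995) is a fixed point iteration for the same equation.

Guerrier et al. (2019), hereafter GDMV, study the accuracy of these methods. For a root-$n$ initial estimator whose bias has a quadratic expansion in $\theta/n$, their Theorem 1 states that the corrected estimator has bias $O(n^{-3})$ for every $H$. It also states that the variance is $1+1/H$ times the initial variance, up to $O(n^{-2})$. Their Theorem 4 identifies this estimator with the limit of the iterative bootstrap.

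The closest related argument is that of Zhang et al. (2022, Theorem 3), who obtain the bias order for the ideal estimator with $H=\infty$. They take expectations in the estimating equation and use the fact that the linear part of the bias cancels, an idea also found in MacKinnon and Smith (1998). For finite $H$, the expansions of Gouriéroux et al. (2000) and Forneron and Ng (2018) already show that simulation noise can contribute a bias of its own. Neither the cancellation nor this phenomenon is new here.

In this paper we look for the simplest route to GDMV's Theorem 1. **We do not prove it at its stated strength, because it is false at that strength.** Its bias formula fails even for the sample mean in a uniform scale model. We instead give a necessary and sufficient condition for its conclusion, recover that conclusion under explicit conditions on the simulator, and bound the missing terms for all $H$ under a Lipschitz condition.

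The argument has two short steps. The first compares the estimation error with the noise in the estimating equation before any expectation is taken, which handles the bias and the variance together. The second evaluates the noise at a nearby point that does not depend on the seeds, where its moments are known. These steps need no consistency theorem, no Edgeworth or higher order stochastic expansion, and no matrix inversion. We did not have the appendices containing the earlier proofs, so we make no line-by-line comparison with them.

Section 2 gives the estimators and assumptions, Section 3 the results, and Section 4 the counterexamples. The remaining proofs are in the appendices.

## 2 Mathematical Setup

Let $\Theta\subset\mathbb R^p$ be compact and convex, with the true value $\theta_0$ in its interior. Suppressing the sample size $n$, write the initial estimator on the observed sample and on the $h$th sample simulated from $F_\theta$ as

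$$
\hat\pi=\theta_0+d(\theta_0)+v_0,\qquad \hat\pi_h(\theta)=\theta+d(\theta)+v_h(\theta). \tag{1}
$$

Here $d$ is the bias function, and $v_0$ and $v_h(\theta)$ have mean zero. The $h$th simulated sample is a function of $\theta$ and of a random seed. The seeds are independent and identically distributed, and independent of the data. Averages over $h=1,\dots,H$ are denoted by $\bar\pi$ and $\bar v$. All maps and suprema below are assumed measurable.

**STRATEGY 1** (indirect inference): With the seeds held fixed, $\hat\theta\in\Theta$ is any solution of

$$
\bar\pi(\hat\theta)=\hat\pi. \tag{2}
$$

**STRATEGY 2** (iterative bootstrap): Starting from a point $\theta^{(0)}\in\Theta$ that depends only on the data, and with the seeds held fixed, set

$$
\theta^{(k)}=T(\theta^{(k-1)}),\qquad T(\theta)=\hat\pi+\theta-\bar\pi(\theta). \tag{3}
$$

**STRATEGY 3** (iterative bootstrap with new seeds): Use (3), but draw $H$ new independent seeds at each step.

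**REMARK A:** *The first two strategies are GDMV's Strategies 1 and 4. Fixed seeds are what make (2) an equation in $\theta$, and the convention is explicit in Guerrier et al. (2018, 2020). As in GDMV's Remark D, statements about the moments of $\hat\theta$ presuppose that (2) has a solution almost surely. For Corollary 1 and Theorem 2 an approximate solution is enough (see Remark C in Appendix C).*

We write $|\cdot|$ for the Euclidean or operator norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. Both $a\lesssim b$ and $a=O(b)$ mean that $|a|\le Cb$ for large $n$, with $C$ independent of $n$, $H$, $k$ and $\theta$. The number $H$ may depend on $n$.

The first four assumptions are those of GDMV, with their bounds read uniformly in $\theta$ and $n$.

**ASSUMPTION 1:** *The initial estimator converges in probability, uniformly on $\Theta$, to a continuous injective function of $\theta$.*

**ASSUMPTION 2:** *Its covariance matrix under $F_\theta$ is $n^{-\alpha}V_\theta$, where $\alpha>0$ and $V_\theta=V_{\theta,n}=O(1)$.*

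**ASSUMPTION 3:** *For a convergent sequence $c(n)$, a matrix $A$ and a symmetric bilinear map $Q$,*

$$
d(\theta)=c(n)+n^{-1}A\theta+n^{-2}Q(\theta,\theta)+O(n^{-3}).
$$

**ASSUMPTION 4:** *The map $\theta\mapsto V_\theta$ is differentiable, with derivative $O(1)$.*

We use the abbreviations

$$
\sigma=n^{-\alpha/2},\qquad \tau=\sigma/\sqrt H,\qquad \Sigma=(\sigma^2+\tau^2)V_{\theta_0},
$$

$$
\varepsilon_n=n^{-\min(3,\alpha+2)},\qquad \delta_n=n^{-\min(2,1+\alpha)}.
$$

Note that $\sigma^2/n^2+n^{-3}\lesssim\varepsilon_n$ and $\sigma^2/n+\varepsilon_n\lesssim\delta_n$. GDMV's Theorem 1 asserts that, under Assumptions 1 to 4, the vector $Z=\hat\theta-\theta_0$ satisfies

$$
\mathbb E Z=O(\varepsilon_n),\qquad \operatorname{var}(Z)=\Sigma+O(\delta_n). \tag{4}
$$

These assumptions do not control finely enough how the noise changes with $\theta$ for a given seed. Theorems 2 and 4 below use the following additional condition.

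**ASSUMPTION 5:** *Let $N$ be the larger of $\sup_\Theta|\bar v|$ and the Lipschitz constant of $\bar v$ on $\Theta$. Then $\mathbb E N^4=O(\tau^4)$.*

**REMARK B:** *This is the natural rate for an average of $H$ smooth centered functions of size $\sigma$. For independent, identically distributed, centered elements $Y_h$ of a Hilbert space,*

$$
\mathbb E|\bar Y|^4\le 3H^{-2}\,\mathbb E|Y_1|^4, \tag{5}
$$

*since at most $3H^2$ terms in the expansion have nonzero mean. Hence Assumption 5 holds if $v_h(\theta)=M(\theta)Y_h$, with $M$ a fixed Lipschitz matrix function and $\mathbb E|Y_h|^4=O(\sigma^4)$. By the Sobolev embedding into $C^1$, it also holds if the $v_h$ are centered elements of $W^{m,2}$ on an open ball containing $\Theta$, with $m>1+p/2$, whose norms have fourth moment $O(\sigma^4)$.*

## 3 Statistical Properties of the Corrected Estimators

We first show that the estimation error has nearly the same mean and variance as the noise in the estimating equation,

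$$
W=v_0-\bar v(\hat\theta).
$$

The proof is in Appendix A.

**THEOREM 1:** *Under Assumption 3, for every $H$, any solution of (2) satisfies*

$$
\begin{aligned}
\mathbb E\hat\theta-\theta_0&=\mathbb EW+O\big(n^{-1}|\mathbb EW|+n^{-2}\|W\|^2+n^{-3}\big),\\
\operatorname{var}(\hat\theta)&=\operatorname{var}(W)+O\big(n^{-1}\|W\|^2+n^{-5}\big).
\end{aligned}
$$

*If Assumption 2 also holds, then $\hat\theta-\theta_0$ satisfies (4) if and only if $W$ does.*

The vector $v_0-\bar v(\theta_0)$ has mean zero and variance exactly $\Sigma$. So (4) follows whenever $\bar v(\hat\theta)$ may be replaced by $\bar v(\theta_0)$. This replacement needs justification, because $\hat\theta$ depends on the seeds. Appendix B justifies it in two cases.

**COROLLARY 1:** *Under Assumptions 2 and 3, $\hat\theta-\theta_0$ satisfies the published conclusion (4):*

1. *for every $H$, if $v_h(\theta)$ does not depend on $\theta$;*
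2. *for all $H\ge H_0(n)$, with $H_0(n)$ finite, if for each $n$ we have $\mathbb E\sup_\Theta|v_h|^2<\infty$ and, at each given $\theta$, $v_h$ is continuous with probability one.*

The proof of the first case also covers the ideal estimator, for which $\bar v=0$ and $1/H=0$. The next theorem, proved in Appendix C, makes the dependence on $H$ explicit.

**THEOREM 2:** *Under Assumptions 2 to 5, for every $H\ge1$, any solution of (2) satisfies*

$$
\begin{aligned}
\mathbb E\hat\theta&=\theta_0+O\big(n^{-\min(3,\alpha+2)}+n^{-\alpha}H^{-1}\big),\\
\operatorname{var}(\hat\theta)&=n^{-\alpha}\Big(1+\frac1H\Big)V_{\theta_0}+O\big(n^{-\min(2,1+\alpha)}+n^{-3\alpha/2}H^{-1}\big).
\end{aligned}
$$

*In particular, (4) holds if $H\ge n^2$.*

For $\alpha=1$ the bias is $O(n^{-3}+(nH)^{-1})$. Section 4 shows that the order $(nH)^{-1}$ is attained, so $H$ must in general be of order at least $n^2$ to give third order correction. It also shows that the order $n^{-3/2}$ in the variance is attained for each fixed $H$.

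With new seeds, the noise at each step is conditionally centered and no additional bias term arises. The proof is in Appendix D.

**THEOREM 3:** *Suppose that Assumptions 2 to 4 hold and that the iterates of Strategy 3 lie in $\Theta$ almost surely. Then, for every $H\ge1$ and $k\ge3$,*

$$
\mathbb E\theta^{(k)}=\theta_0+O(\varepsilon_n),\qquad
\operatorname{var}(\theta^{(k)})=\Sigma+O\big(\delta_n+n^{-3\alpha/2}H^{-1}\big).
$$

*If also $\alpha\ge1$ and the derivative of $V_\theta$ is Lipschitz uniformly in $n$, then $\theta^{(k)}-\theta_0$ satisfies (4).*

Thus, under these conditions and with $\alpha=1$, three simulated samples in total give bias $O(n^{-3})$. This estimator is not in general a solution of (2).

Finally, we record a valid form of the equivalence between Strategies 1 and 2. The proof, in Appendix E, is the usual contraction argument (compare Guerrier et al., 2018), and we claim no novelty for it.

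**THEOREM 4:** *Suppose that Assumptions 2, 3 and 5 hold and that $d$ is $\frac14$-Lipschitz for large $n$. Then, for every $H$, with probability $1-O(n^{-\alpha})$, equation (2) has a unique solution in $\Theta$, the iterates of Strategy 2 stay in $\Theta$, and*

$$
|\theta^{(k)}-\hat\theta|\le2^{-k}\operatorname{diam}\Theta\quad\text{for all }k.
$$

## 4 Three Simple Examples

Let $\Theta=[1/4,2]$, $\theta_0=1$ and $X_i=\theta Z_i$, where the $Z_i$ are independent and uniform on $[3/4,5/4]$. The seed is $(Z_1,\dots,Z_n)$. This is a bounded variant of the familiar normal variance example (see Forneron and Ng, 2018), chosen so that (2) can be solved in a compact set.

The first two examples use initial estimators of the form $\theta(1+Y)$, where $Y$ is a centered function of the seed with $\mathbb EY^4=O(n^{-2})$. For these, $d=0$, $V_\theta=\theta^2n\,\mathbb EY^2$ and $N=2|\bar Y|$. By (5), Assumptions 1 to 5 all hold with $\alpha=1$. Writing $Y_0$ for the value of $Y$ on the observed sample, the only possible solution of (2) is

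$$
\hat\theta=\frac{1+Y_0}{1+\bar Y}. \tag{6}
$$

**The bias formula fails.** Take the sample mean, for which $\mathbb EY^2=1/(48n)$. Then (6) always lies in $[3/5,5/3]$, inside $\Theta$. Independence and the identity $(1+y)^{-1}=1-y+y^2/(1+y)$ give

$$
\mathbb E\hat\theta-\theta_0=\mathbb E\frac{\bar Y^2}{1+\bar Y}\ \ge\ \frac45\cdot\frac1{48nH}=\frac1{60\,nH}. \tag{7}
$$

For every fixed $H$, this contradicts the order $n^{-3}$ in (4). It also contradicts the exact unbiasedness for large $n$ stated in Theorem 1 of Guerrier et al. (2020).

**The variance formula fails.** Multiply the sample mean by $1+\xi/\sqrt n$, where $\xi=2$ if $X_1>\max(X_2,X_3)$ and $\xi=-1$ otherwise. Appendix F checks the conditions above and shows that

$$
\operatorname{var}(\hat\theta)=\Sigma-4H^{-2}n^{-3/2}+O(n^{-2}). \tag{8}
$$

For every fixed $H$, this contradicts the remainder $O(n^{-2})$ in (4).

**The equivalence needs a condition on the simulator.** Now let $\Theta=[-1,1]$ and $\theta_0=0$. Simulate a uniform location model by $X_i=\theta+s(\theta)Z_i$, with $Z_i$ uniform on $[-1/2,1/2]$, where $s(\theta)=1$ for $\theta\ge0$ and $s(\theta)=-1$ otherwise. The sample mean satisfies Assumptions 1 to 4.

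If $Y$ denotes the mean of the $Z_i$, then $T(\theta)=Y_0-s(\theta)\bar Y$. On the event $\bar Y>|Y_0|$, equation (2) has no solution and the iteration alternates between two distinct points. This event has positive probability for all $n$ and $H$. For fixed $H$, its probability has a positive limit by the central limit theorem.

## 5 Conclusions

The higher order accuracy described by GDMV follows from an elementary identity, provided that the simulation noise at the estimate has nearly the mean and variance it has at $\theta_0$. With fixed seeds this proviso can fail, which is why the published theorem needs amending. Table 1 summarizes the bias bounds.

| Seeds | Condition on the simulator | Simulated samples | Bias |
|---|---|---|---|
| Fixed | Noise free of $\theta$ | Any $H$ | $O(n^{-3})$ |
| Fixed | Continuity, square integrable envelope | $H\ge H_0(n)$ | $O(n^{-3})$ |
| Fixed | Assumption 5 | Any $H$ | $O(n^{-3}+(nH)^{-1})$ |
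| New at each step | None | Any $H$, at least three steps | $O(n^{-3})$ |

TABLE 1: *Bias under Assumptions 2 to 4 with $\alpha=1$. The first three rows presuppose a solution of (2), and the last that the iterates stay in $\Theta$.*

## Appendix A: Proof of Theorem 1

For any random point $\theta$ of $\Theta$, put $\Delta=\theta-\theta_0$ and $g=d(\theta)-d(\theta_0)$. By Assumption 3,

$$
g=\{n^{-1}A+2n^{-2}Q(\theta_0,\cdot)\}\Delta+n^{-2}Q(\Delta,\Delta)+O(n^{-3}).
$$

The matrix in braces is deterministic and $O(n^{-1})$, and $\Delta$ is bounded. Hence

$$
|g|\lesssim\frac{|\Delta|}n+n^{-3},\qquad
|\mathbb Eg|\lesssim\frac{|\mathbb E\Delta|}n+\frac{\|\Delta\|^2}{n^2}+n^{-3}. \tag{9}
$$

Also, $\operatorname{var}X-\operatorname{var}Y=\operatorname{cov}(X-Y,X)+\operatorname{cov}(Y,X-Y)$, so Cauchy–Schwarz gives

$$
|\operatorname{var}X-\operatorname{var}Y|\le\|X-Y\|\,(\|X\|+\|Y\|). \tag{10}
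$$

Now take $\theta=\hat\theta$. By (1), equation (2) reads

$$
\Delta=W-g.
$$

In particular $W$ is bounded. Substitute this identity into the two bounds of (9) in turn, and absorb the terms $|g|/n$ and $|\mathbb Eg|/n$ into the left sides:

$$
|g|\lesssim\frac{|W|}n+n^{-3},\qquad
|\mathbb Eg|\lesssim\frac{|\mathbb EW|}n+\frac{\|W\|^2}{n^2}+n^{-3}. \tag{11}
$$

The second bound is the bias formula. The first bound and (10) give the variance formula:

$$
|\operatorname{var}\Delta-\operatorname{var}W|\lesssim n^{-1}\big(\|W\|+n^{-2}\big)^2\lesssim n^{-1}\|W\|^2+n^{-5}.
$$

For the last assertion, (9) gives $\|W\|\lesssim\|\Delta\|+n^{-3}$. So if either $W$ or $\Delta$ satisfies (4), Assumption 2 gives $\|W\|^2\lesssim\sigma^2+n^{-2}$. The variances then differ by $O(\delta_n)$ and the means by $O(|\mathbb EW|/n+\varepsilon_n)$. Thus the other vector satisfies (4) too. ∎

## Appendix B: Proof of Corollary 1

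The vector $W_0=v_0-\bar v(\theta_0)$ has mean zero and variance $\Sigma$. By (10) and Theorem 1, it suffices to show that $\|W-W_0\|\lesssim\varepsilon_n$. In the first case $W=W_0$.

In the second case, fix $n$ and put $S=\sup_\Theta|\bar v|$. We use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). It states that averages of independent, identically distributed random functions on a compact set converge uniformly in probability to their mean, provided that the functions have an integrable envelope and are continuous at each point with probability one. Thus $S\to0$ in probability as $H\to\infty$.

Moreover $S^2\le H^{-1}\sum_h\sup_\Theta|v_h|^2$, and these averages are uniformly integrable. Hence $\|S\|\to0$. Choose $H_0(n)$ so that $\|S\|\le\varepsilon_n$ for all $H\ge H_0(n)$, and use $|W-W_0|\le2S$. ∎

## Appendix C: Proof of Theorem 2

Let $\theta^*$ be any random point of $\Theta$ such that $(\theta^*,v_0)$ is independent of the seeds, and put $W^*=v_0-\bar v(\theta^*)$. Given $(\theta^*,v_0)$, the vector $\bar v(\theta^*)$ has mean zero and variance $\tau^2V_{\theta^*}$. Assumption 4 and convexity make $V_\theta$ Lipschitz. Therefore $\|W^*\|\lesssim\sigma$ and

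$$
\mathbb EW^*=0,\qquad
\operatorname{var}W^*-\Sigma=\tau^2\,\mathbb E(V_{\theta^*}-V_{\theta_0})=O\big(\tau^2\|\theta^*-\theta_0\|\big). \tag{12}
$$

Take $\theta^*$ to be the point of $\Theta$ nearest to $\theta_0+v_0$. Projection onto a closed convex set does not increase distances. Hence $|\theta^*-\theta_0|\le|v_0|$ and, by (11),

$$
|\hat\theta-\theta^*|\le|\hat\theta-\theta_0-v_0|=|\bar v(\hat\theta)+g|\lesssim N+\frac{|v_0|}n+n^{-3}.
$$

Now $|W-W^*|\le N|\hat\theta-\theta^*|$, and $N$ is independent of $v_0$. Assumption 5 gives

$$
\|W-W^*\|\lesssim\tau^2+\frac{\tau\sigma}n+n^{-3}\lesssim\tau^2+\varepsilon_n, \tag{13}
$$

where we used $\tau\sigma/n\le\tau^2+\sigma^2/n^2$. Since $\|W\|\le\|v_0\|+\|N\|\lesssim\sigma$, equations (10), (12) and (13) yield

$$
\mathbb EW=O(\tau^2+\varepsilon_n),\qquad \operatorname{var}W=\Sigma+O(\sigma\tau^2+\varepsilon_n).
$$

Theorem 1 now gives both formulas. If $H\ge n^2$, then $\sigma\tau^2\le\tau^2\le\varepsilon_n\le\delta_n$, so (4) holds. ∎

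**REMARK C:** *Corollary 1 and Theorem 2 remain true for any $\hat\theta\in\Theta$ whose residual $e=\hat\pi-\bar\pi(\hat\theta)$ satisfies $(\mathbb E|e|^4)^{1/4}\lesssim\varepsilon_n$. Appendix A applies with $W-e$ in place of $W$, a change of $O(\varepsilon_n)$ in norm. The bound on $|\hat\theta-\theta^*|$ gains a term $O(|e|)$, and $\|Ne\|\lesssim\varepsilon_n$ by Cauchy–Schwarz, so (13) is unchanged.*

## Appendix D: Proof of Theorem 3

The proof uses the conditional centering of Monte Carlo error, which Chang and Hall (2015) also use for the double bootstrap.

Let $\bar v^{(k)}$ be the averaged noise at step $k$. Put $\Delta_k=\theta^{(k)}-\theta_0$ and $g_k=d(\theta^{(k)})-d(\theta_0)$. Then (3) reads

$$
\Delta_k=W_k-g_{k-1},\qquad W_k=v_0-\bar v^{(k)}(\theta^{(k-1)}).
$$

The seeds at step $k$ are independent of $(\theta^{(k-1)},v_0)$, so (12) applies to $W_k$. By (9), every $g_k$ is $O(1/n)$. Hence, for all $k\ge1$,

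$$
\|\Delta_k\|\lesssim\sigma+1/n,\qquad |\mathbb E\Delta_k|\lesssim1/n. \tag{14}
$$

For $k\ge2$, (9) now gives

$$
|\mathbb E\Delta_k|=|\mathbb Eg_{k-1}|\lesssim|\mathbb E\Delta_{k-1}|/n+\varepsilon_n.
$$

Applying this twice and using (14) yields $|\mathbb E\Delta_k|\lesssim\varepsilon_n$ for all $k\ge3$.

For the variance, (9), (10) and (14) give

$$
|\operatorname{var}\Delta_k-\operatorname{var}W_k|\lesssim(\sigma+1/n)^2/n\lesssim\delta_n,
$$

while (12) gives $|\operatorname{var}W_k-\Sigma|\lesssim\tau^2(\sigma+1/n)\lesssim\sigma\tau^2+\delta_n$.

Under the additional conditions, Taylor's formula and (14) give

$$
|\mathbb E(V_{\theta^{(k-1)}}-V_{\theta_0})|\lesssim|\mathbb E\Delta_{k-1}|+\|\Delta_{k-1}\|^2\lesssim1/n.
$$

The remainder in (12) is then $O(\tau^2/n)=O(\delta_n)$. ∎

## Appendix E: Proof of Theorem 4

Choose $r\in(0,1/4]$ such that the closed ball of radius $2r$ about $\theta_0$ lies in $\Theta$. By Markov's inequality, the event $|v_0|+N\le r$ has probability $1-O(\sigma^2)$. By (1) and (3),

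$$
T(\theta)-\theta_0=v_0-\bar v(\theta)-\{d(\theta)-d(\theta_0)\}.
$$

On that event, for large $n$, the right side has norm at most $r+O(1/n)\le2r$ and Lipschitz constant at most $1/2$. Thus $T$ is a contraction of $\Theta$ into itself. Its fixed points are exactly the solutions of (2), so Banach's fixed point theorem gives the result. ∎

## Appendix F: Proof of (8)

Put $U=n^{-1}\sum_iZ_i-1$ and $B=\xi/\sqrt n$, so that $Y=U+B+UB$. By exchangeability, $\xi$ is independent of $U$ and equals $2$ with probability $1/3$. Thus $\mathbb E\xi=0$ and $\mathbb E\xi^3=2$. Since $U$ is symmetric and $\mathbb EU^4=O(n^{-2})$,

$$
\mathbb EY=0,\qquad \mathbb EY^3=2n^{-3/2}+O(n^{-2}),\qquad \mathbb EY^4=O(n^{-2}).
$$

Also $|Y|\le1/4+O(n^{-1/2})$. For large $n$, therefore, (6) always lies in the interior of $\Theta$, and $1+\bar Y$ is bounded away from zero.

Let $R=(1+\bar Y)^{-1}$. Taylor's formula and (5) give $\mathbb ER=1+O(1/n)$, $\mathbb ER^2=1+O(1/n)$ and

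$$
\operatorname{var}R=\mathbb E\frac{\bar Y^2}{(1+\bar Y)^2}-(\mathbb ER-1)^2=\mathbb E\bar Y^2-2\,\mathbb E\bar Y^3+O(n^{-2}).
$$

Finally, $Y_0$ is centered and independent of $R$, while $\mathbb E\bar Y^2=\mathbb EY^2/H$ and $\mathbb E\bar Y^3=\mathbb EY^3/H^2$. Hence

$$
\operatorname{var}\hat\theta=\mathbb EY^2\,\mathbb ER^2+\operatorname{var}R=\Big(1+\frac1H\Big)\mathbb EY^2-\frac{4}{H^2n^{3/2}}+O(n^{-2}),
$$

which is (8). ∎
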